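# How Many Latent Causal Trees Can a Multimodal Network Carry? A Sharp Limit on Robust Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model behind connectivity-contrastive learning (CCL), each of $p$ nodes observes the same nonlinear mixture of $d$ independent components, and each component has its own forest over the nodes. We ask how many components can be recovered by *every approximate fit* of the data distribution when the invertible encoder is not regularized. If a fit may use a separate potential on each edge, the answer is exactly Cayley's number $p^{p-2}$. Above it, every model has arbitrarily accurate fits that put two components into one feature. Up to it, there is an explicit model in which every fit with small squared Hellinger error $\varepsilon$ returns all undirected graphs exactly and all components with nonlinear $R^2\ge 1-O(\varepsilon)$. The constants do not depend on $p$, $d$ or the invertible mixing, which need only be measurable. When potentials are bounded and tied across edges, the number of nodes needed at a fixed small tolerance is $\Theta(\log d/\log\log d)$. We also show that nearly minimizing the pair-label loss of CCL over bounded heads gives no such guarantee.

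## 1 INTRODUCTION

Independence alone does not identify the sources of a nonlinear mixture (Hyvärinen and Pajunen, 1999). Morioka and Hyvärinen (2023) obtained the missing information from a network of sensors. Each source is spread over the nodes according to its own causal graph, and all nodes share one mixing function. Their method, CCL, estimates sources and graphs by predicting which pair of nodes produced a pair of observations.

Their two theories give different answers about how large the network must be. The main theory uses a rank condition on the graphs, which requires $p^2-p\ge2d$. The alternative theory needs only one suitable pair of nodes, whatever $d$ is. Both assume that the population problem is solved exactly.

Trained models fit only approximately. Existing approximate guarantees control derivatives, distortion or complexity of the learned maps (Lyu and Fu, 2022; Buchholz and Schölkopf, 2024; Nelson et al., 2026; Wu, 2026). They leave open whether the graphs alone can keep an unrestricted encoder from entangling the sources.

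We show that the graphs can do this for up to $p^{p-2}$ components, and for no more if fitted potentials may vary between edges. The reason has two parts. Two components whose forests lie in a common tree can be folded into one at an arbitrarily small cost. Conversely, under boundedness, Lipschitz and variability assumptions, a good fit cannot divide a component among several features, and the feature that receives a component must carry all of its edges. Distinct spanning trees therefore need distinct features.

CCL ties the potentials of a component across edges. For bounded tied potentials we determine the number of nodes needed up to a factor $2+o(1)$. If accuracy is measured on marginals of a fixed number $m\ge3$ of nodes, we determine it up to a factor $1+o(1)$.

## 2 MODEL DEFINITION

**Latent Components and Observations** Let $p\ge2$. The latent matrix $\mathbf S=(s_{aj})\in\mathbb R^{p\times d}$ has independent columns. Column $j$ has density

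$$
\prod_{a}\bar q_{aj}(s_{aj})\prod_{\{a,b\}\in F_j}\exp\theta^j_{ab}(s_{aj},s_{bj}), \tag{1}
$$

where $F_j$ is a forest on the nodes, the functions $\bar q_{aj}>0$ and $\theta^j_{ab}$ are continuous, and $\theta^j_{ba}(v,u)=\theta^j_{ab}(u,v)$. Node $a$ observes $\mathbf x_a=\mathbf f(\mathbf s_a)$, where $\mathbf f$ is a Borel bijection of $\mathbb R^d$. We write $P$ for the law of the observations.

A model is *tied* if its edges can be oriented so that $\theta^j_{ab}=\lambda^j_{ab}\phi_j$. This is the parameterization of CCL. It is *$B$-tied* if also $|\phi_j|\le1$ and $|\lambda^j_{ab}|\le B$.

**Fits** A *fit* consists of a Borel bijection $\mathbf h$ of $\mathbb R^d$, forests $\hat F_1,\dots,\hat F_d$, and a law $Q$ for the observations. Under $Q$, the columns $(h_k(\mathbf x_a))_a$ must be independent, and column $k$ must satisfy the global Markov property on $\hat F_k$.

A fit is *proper* if its columns have densities of the form (1) and $\mathbf h\circ\mathbf f$ is a $C^\infty$ diffeomorphism. A proper fit is *tied* if these densities are tied. Our lower bounds use proper fits, and our guarantee covers all fits.

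We measure error by the squared Hellinger distance

$$
D(P,Q)=\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2,\qquad \mathrm{TV}^2\le D\le\min(2\,\mathrm{TV},\mathrm{KL}).
$$

Let $D_m(P,Q)$ be its largest value over marginals of at most $m$ nodes. Thus $D_m\le D$, with equality for $m\ge p$.

**Recovery** Components are defined only up to scalar transformations. We work with $t_{aj}=\Phi(s_{aj})\in(0,1)$, where $\Phi$ is the standard normal distribution function, and set

$$
R^2_{aj}(k)=\frac{\operatorname{Var}_P E_P[t_{aj}\mid h_k(\mathbf x_a)]}{\operatorname{Var}_P t_{aj}}.
$$

A fit *recovers the components* if some permutation $\sigma$ has $R^2_{aj}(\sigma(j))\ge1/2$ for all $a,j$.

A fit is *$\eta$-collapsed* if one feature has $R^2\ge1-\eta$ for two components at all nodes, while another, the *idle* feature, has $R^2\le\eta$ for all components and nodes. For $\eta<1/2$, such a fit does not recover the components.

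**Illustrative Example** Choose $d$ spanning trees and direct each away from node 1. In each component, let the root be standard normal. Given the parent value $u$, let a child have density proportional to $\Phi'(v)e^{\phi(u,v)}$, where

$$
\phi(u,v)=\tfrac13\big(\Phi(u)\Phi(v)+\Phi(u)\Phi(v)^2+\Phi(u)^2\Phi(v)^2\big). \tag{2}
$$

This is a $1$-tied Bayesian network model with an asymmetric causal effect function. Its components differ only in their trees.

## 3 THE NUMBER OF ROBUSTLY IDENTIFIABLE COMPONENTS

We begin with the lower bound, proven in Supplementary Material A.

**Theorem 1.** *Let $\eta>0$, and let $F$ be any forest on the nodes.*

*(a) Suppose that $F_i\cup F_j$ is a forest for some $i\ne j$. This always holds if $d>p^{p-2}$. Then there is a proper $\eta$-collapsed fit with $D(P,Q)\le\eta$ whose idle feature has graph $F$. If the model is tied, this fit uses at most two causal effect functions per component.*

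*(b) Suppose that the model is $B$-tied and $d>p^{p-2}(2N)^{p-1}$ for an integer $N\ge1$. Then there is a proper, tied, $\eta$-collapsed fit whose idle feature has graph $F$, with*

$$
D_m(P,Q)\le 8Be^{2B}m/N+\eta\qquad\text{for every } m.
$$

Part (a) places no condition on the potentials beyond continuity, so asymmetry and non-Gaussianity do not prevent the collapse. It applies to every model with two nodes and at least two components. Allowing several effect functions per component is an extension proposed by Morioka and Hyvärinen (2023, Section 6). Part (b) stays within their original parameterization.

The converse is proven in Supplementary Material B.

**Theorem 2.** *Let $B\ge1$. Assume the following for every component $j$ and every edge $\{a,b\}\in F_j$, taken in both orders, with $\theta=\theta^j_{ab}$:*

1. *(Graphs) $F_1,\dots,F_d$ are distinct spanning trees.*
2. *(Potentials) $|\theta|\le B$ and $|\theta(u,v)-\theta(u',v)|\le B|\Phi(u)-\Phi(u')|$.*
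3. *(Marginals) $\operatorname{Var}_P t_{aj}\ge1/B$.*
4. *(Variability) For all $u_1,\dots,u_4\in\mathbb R$, writing $\Delta g=g(u_1)-g(u_2)-g(u_3)+g(u_4)$,*
$$
(\Delta\Phi)^2+(\Delta(\Phi^2))^2\le B\operatorname{Var}_P\big[\Delta\theta(\cdot,s_{bj})\big].
$$

*Then there are $\varepsilon_0,C>0$, depending only on $B$, with the following property. Every fit with $D_3(P,Q)\le\varepsilon\le\varepsilon_0$ has a permutation $\sigma$ such that, for all $a$, $j$ and $k\ne\sigma(j)$,*

$$
\hat F_{\sigma(j)}=F_j,\qquad R^2_{aj}(\sigma(j))\ge1-C\varepsilon,\qquad R^2_{aj}(k)\le C\varepsilon .
$$

The assumptions concern only the true latent distribution. The mixing and the encoder may be discontinuous, and the fitted components need not have densities. Since $D_3\le\mathrm{KL}(P\|Q)$, the excess negative log-likelihood of a fit bounds its entanglement.

Assumption 4 is a condition on a single edge. Given two conditionally independent observations at one end, their likelihood function for the other end must determine both values, up to order and with a margin.

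Call a model *$(\varepsilon,m)$-robust* against a class of fits if every fit in the class with $D_m(P,Q)\le\varepsilon$ recovers the components. The two theorems and the example give the limit, proven in Supplementary Material C.

**Theorem 3.** *There is an absolute constant $\varepsilon_1>0$ such that the following hold for $0<\varepsilon\le\varepsilon_1$, $m\ge3$ and $B\ge1$.*

*(a) An $(\varepsilon,m)$-robust model with $p$ nodes and $d$ components exists if and only if $d\le p^{p-2}$. This holds against all fits, and also against proper fits.*

*(b) Against proper tied fits, the largest $d$ for which an $(\varepsilon,m)$-robust $B$-tied model exists satisfies*

$$
p^{p-2}\le d\le p^{p-2}\,(C_B\,m/\varepsilon)^{p-1},
$$

*where $C_B$ depends only on $B$. For fixed $B,\varepsilon,m$, the least sufficient number of nodes is therefore $(1+o(1))\log d/\log\log d$. For $m=p$, the leading factor lies between $1/2-o(1)$ and $1+o(1)$.*

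## 4 THE PAIR-LABEL LOSS

Theorem 2 concerns fits of the data distribution. CCL instead minimizes the cross-entropy of the pair label, using the logits

$$
b_{ab}+\sum_j\Big[w^j_{ab}\psi_j(h_j(\mathbf y_1),h_j(\mathbf y_2))+w^j_{ba}\psi_j(h_j(\mathbf y_2),h_j(\mathbf y_1))+\bar\psi^j_{ab}(h_j(\mathbf y_1))+\bar\psi^j_{ba}(h_j(\mathbf y_2))\Big].
$$

It reads the graphs from the weights $w^j$. This objective is not robust even when the graphs are distinct, as we prove in Supplementary Material D.

**Theorem 4.** *Let $d\ge2$ and let $\mathbf f$ be a diffeomorphism. Take any CCL parameters with continuous $\mathbf h$ and bounded continuous heads $\psi_j,\bar\psi^j_{ab}$. For every invertible $d\times d$ matrix $M$ and every $\eta>0$, there are other such parameters for which:*

1. *the population loss differs by at most $\eta$;*
2. *the weights are $\tilde w^j=\sum_lM_{jl}w^l$;*
3. *the encoder is a $C^\infty$ diffeomorphism with $R^2_{aj}(k)\ge1-\eta$ for all $a,j,k$.*

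At almost no change in loss, every feature can thus contain every component, and the estimated graphs can be recombined arbitrarily.

## 5 DISCUSSION

The fits in Theorem 1 have encoders with large derivatives, and their idle component has weak edges. The lower bound does not cover learners that exclude either in advance. Below the threshold, Theorem 2 needs neither restriction.

Theorem 2 is a population statement and supplies no algorithm or sample bound. It recovers undirected trees. It recovers each component as a measurable, possibly non-monotone, function of one feature. Its variability assumption excludes effect functions of the form $\alpha(u)\beta(v)$, including the one in the simulations of Morioka and Hyvärinen (2023). For tied fits, the exact largest $d$ remains open.

Our proofs do not use the theorems of that paper. In particular, we do not use its formula for pair marginals (Eq. 7 there), which holds for adjacent nodes but in general fails for non-adjacent nodes of the same tree.

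## 6 CONCLUSION

With an unrestricted invertible encoder and edge-specific fitted potentials, a network of $p$ nodes can robustly identify $p^{p-2}$ forest-structured components and no more. An explicit tied model attains this number with absolute constants. With bounded tied potentials, the number of nodes needed is still of order $\log d/\log\log d$.

## A PROOF OF THEOREM 1

We first record three facts that are also used in Supplementary Material B.

**Lemma 1.** *Let $P,Q$ be laws with $D(P,Q)\le\varepsilon$.*

*(i) If $0\le g\le M$, then $E_Pg\le2E_Qg+2M\varepsilon$. The same holds with $P$ and $Q$ exchanged.*

*(ii) For everywhere-defined versions of the conditional laws given a variable $Z$, we have $E_P\,D(P(\cdot|Z),Q(\cdot|Z))\le4\varepsilon$.*

*(iii) Let $\xi,\hat\xi$ take values in $[0,1]$, with $\hat\xi$ independent of $Z$ under $Q$. Then $\operatorname{Var}_PE_P[\xi|Z]\le2E_P(\xi-\hat\xi)^2+8\varepsilon$.*

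*Proof.* Part (i) follows from $dP\le2\,dQ+2(\sqrt{dP}-\sqrt{dQ})^2$.

For (ii), let $Q'$ have the $Z$-marginal of $P$ and the conditional laws of $Q$. The left side equals $D(P,Q')$, and $D(Q',Q)\le\varepsilon$. Apply the triangle inequality for $\sqrt D$.

For (iii), part (ii) and $\mathrm{TV}^2\le D$ give $E_P(E_P[\hat\xi|Z]-E_Q\hat\xi)^2\le4\varepsilon$. Now write $\xi=\hat\xi+(\xi-\hat\xi)$. ∎

The next lemma cuts a cube into thin strips and lays them end to end.

**Lemma 2.** *For integers $q,R,n\ge2$, there are a volume-preserving $C^\infty$ diffeomorphism $\mathbf g=(\tau,r):\mathbb R^q\to\mathbb R\times\mathbb R^{q-1}$ and a set $G\subset[-R,R]^q$ such that:*

1. *$G$ occupies a fraction $(1-1/n)^{q-1}$ of the cube;*
2. *$\mathbf g(G)=I\times J$, where $I$ is a finite union of compact intervals and $J$ is a cube;*
3. *the smooth curve $\gamma(\tau)=\mathbf g^{-1}(\tau,0)$ has $\gamma(I)\subset G$, and $\|\gamma(\tau(z))-z\|_\infty\le1/n$ for $z\in G$.*

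*Proof.* Divide $[-R,R]^{q-1}$ into cubes of side $1/n$, with lower corners $c_1,c_2,\dots$. Put $J=[0,1/n-1/n^2]^{q-1}$ and $I_i=[3Ri-R,3Ri+R]$. The compact sets $c_i+J$ are disjoint, and so are the $I_i$. We can therefore choose smooth maps $\alpha,\beta$ with $\alpha=3Ri$ on $c_i+J$ and $\beta=c_i$ on $I_i$.

For $z=(u,v)\in\mathbb R\times\mathbb R^{q-1}$, set

$$
\tau=u+\alpha(v),\qquad r=v-\beta(\tau).
$$

This is a composition of two shears. It translates $[-R,R]\times(c_i+J)$ onto $I_i\times J$, and on that strip $\gamma(\tau(z))=(u,c_i)$. Let $G$ be the union of the strips and $I=\bigcup_iI_i$. ∎

Below, "in the limit" means $n\to\infty$ followed by $R\to\infty$. A random vector with a density lies in $G$ with probability tending to one in the limit.

**Part (a).** Every forest extends to a spanning tree, and there are $p^{p-2}$ spanning trees (Cayley, 1889). If $d>p^{p-2}$, two of the forests therefore lie in one tree.

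Suppose that $F_1\cup F_2$ is a forest. Put $z_a=(s_{a1},s_{a2})$, and let $\pi$ be the joint density of $z_1,\dots,z_p$. Apply Lemma 2 with $q=2$. Let $\mathbf h$ apply $\mathbf f^{-1}$ and then replace $z_a$ by $(\tau_a,r_a)=\mathbf g(z_a)$. Define

$$
\tilde\pi=\Big[\pi(\gamma(\tau_1),\dots,\gamma(\tau_p))\prod_a1_I(\tau_a)\Big]\cdot\Big[\prod_a1_J(r_a)\Big]. \tag{3}
$$

Since $\mathbf g$ preserves volume, the $L^1$ distance from $\tilde\pi$ to the true density of $(\tau_a,r_a)_a$ is at most

$$
P(z_a\notin G\text{ for some }a)+(2R)^{2p}\,\omega_R(1/n).
$$

Here $\omega_R$ is the modulus of continuity of $\pi$ on $[-R,R]^{2p}$ in the sup norm. This bound vanishes in the limit.

We make three modifications to (3).

First, replace $1_I$ and $1_J$ by smooth positive functions $\chi$ and $\chi'$. This can be done at arbitrarily small $L^1$ cost. Indeed, let $W(u)$ be one plus the maximum of $\pi(\gamma(\tau_1),\dots,\gamma(\tau_p))$ over $\max_a|\tau_a|\le|u|$. Then $\pi(\gamma(\tau_1),\dots,\gamma(\tau_p))\le\prod_aW(\tau_a)$. It suffices to make $\int W|\chi-1_I|$ and $\int|\chi'-1_J|$ small, which is possible because $W$ is locally bounded.

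Second, orient $F$ and multiply the second bracket by $\prod_{(a,b)\in F}e^{\kappa\phi(r_a,r_b)}$, with $\phi$ from (2) and $\kappa>0$ small. Third, normalize both brackets. The total mass tends to one, so the total $L^1$ cost still tends to zero.

The second bracket is now a tied density on $F$. The first is a density of the form (1) on $F_1\cup F_2$, with potentials

$$
\theta^1_{ab}(\gamma_1(\tau_a),\gamma_1(\tau_b))+\theta^2_{ab}(\gamma_2(\tau_a),\gamma_2(\tau_b)), \tag{4}
$$

where absent edges contribute zero. For a tied model, (4) uses two effect functions. Keeping the other components unchanged gives a proper fit with $D(P,Q)\to0$.

For $j=1,2$, Lemma 2 gives $E_P(t_{aj}-\Phi(\gamma_j(\tau_a)))^2\to0$. The feature $\tau$ therefore has $R^2\to1$ for both components. By Lemma 1(iii), the feature $r$ has $R^2\to0$ for both, and it is independent of all other components. Hence the fit is eventually $\eta$-collapsed. This property depends only on $P$ and $\mathbf h$.

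**Part (b).** Extend each oriented forest to an oriented spanning tree, giving new edges weight zero. Divide $[-B,B]$ into $N$ intervals of length $\delta=2B/N$. There are $p^{p-2}(2N)^{p-1}$ choices of a tree, its orientations, and an interval for each edge. Two components, say 1 and 2, therefore share an oriented tree and have $|\lambda^1_e-\lambda^2_e|\le\delta$ on every edge $e$.

Root this tree. Component 2 can be sampled from the root outward, with transition densities

$$
K_e(v\mid u)\propto\beta_e(v)\exp\big(\lambda^2_e\phi_e(u,v)\big).
$$

Here $\phi_e$ is $\phi_2$ or its transpose, and $\beta_e$ is a positive continuous probability density.

Define $P'$ by replacing $\lambda^2_e$ with $\lambda^1_e$ in these transitions. Keep the root law, the $\beta_e$ and the other components. The normalizing factors are positive and continuous, and can be absorbed into the node potentials. Thus $P'$ is a tied model whose first two components have equal weights.

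Couple the two versions of component 2, starting from equal roots. If the parents agree, the transition densities have ratio at least $e^{-2\delta}$, so the children can be made to disagree with probability at most $2\delta$. If the parents disagree, both transitions dominate $e^{-2B}\beta_e$, so the children can be made to agree with probability at least $e^{-2B}$. The probabilities of disagreement satisfy

$$
\rho_{\rm child}\le2\delta+(1-e^{-2B})\rho_{\rm parent},
$$

and are therefore all at most $2\delta e^{2B}$. On any $m$ nodes, $\mathrm{TV}(P,P')\le4Be^{2B}m/N$.

Apply the construction of part (a) to $P'$. The fit $Q$ is tied, because the two terms of (4) now have the same weight and orientation. The encoder is the same one that part (a) uses for $P$. Choose the parameters so that it is $\eta$-collapsed under $P$ and $2\,\mathrm{TV}(P',Q)\le\eta$. The bound follows from $D\le2\,\mathrm{TV}$. ∎

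## B PROOF OF THEOREM 2

Put $K=e^{4B}$. Constants $C$ depend only on $B$. Each $s_{aj}$ is a Borel function of $\mathbf x_a$, so it is also defined under $Q$. We apply Lemma 1 only to marginals of at most three nodes.

**Step 1: conditioning on one node leaves variance at another.** Let $\kappa^j_{ab}$ be the density of $(s_{aj},s_{bj})$ under $P$ relative to the product of its marginals. We claim that

$$
1/K\le\kappa^j_{ab}\le K\qquad(a\ne b). \tag{5}
$$

On an edge, the pair density is proportional to $e^{\theta(u,v)}\alpha(u)\beta(v)$ for some probability densities $\alpha,\beta$. Hence

$$
\kappa^j_{ab}(u,v)=\frac{e^{\theta(u,v)}\iint e^{\theta}\alpha\beta}{\int e^{\theta(u,\cdot)}\beta\,\int e^{\theta(\cdot,v)}\alpha},
$$

and all four factors lie in $[e^{-B},e^B]$. For a non-edge, let $c$ be the neighbor of $a$ on the path to $b$. Then $\kappa^j_{ab}(u,v)=E_P[\kappa^j_{ac}(u,s_{cj})\mid s_{bj}=v]$, which proves (5).

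By (5), each pair law is a mixture of the product of its marginals, with weight $1/K$, and another law with the same marginals. Its maximal correlation is therefore at most $1-1/K$. For independent pairs, the maximal correlation between the two vectors is the largest of the individual ones (Witsenhausen, 1975). It follows that

$$
\operatorname{Var}_Pg(\mathbf x_a)\le K\,E_P\big(g(\mathbf x_a)-g'(\mathbf x_b)\big)^2
$$

for all bounded $g,g'$. Take $|g|\le1$ and $g'=E_Q[g\mid\mathbf x_b]$. Apply Lemma 1(i) to $(g-E_Pg)^2$ and to $(g-g')^2$. This gives

$$
\operatorname{Var}_Qg\le4K\,E_Q\operatorname{Var}_Q(g\mid\mathbf x_b)+C\varepsilon. \tag{6}
$$

**Step 2: conditional additivity.** Fix $j$ and an edge $\{a,b\}\in F_j$. Write $s=s_{aj}$, $t=t_{aj}$ and $\theta=\theta^j_{ab}$. Fix $A\subset\{1,\dots,d\}$ and identify $\mathbf x_a$ with $(U,V)$, where $U=(h_k(\mathbf x_a))_{k\in A}$ and $V=(h_k(\mathbf x_a))_{k\notin A}$.

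Let $P_y,Q_y$ be the laws of $\mathbf x_a$ given $\mathbf x_b=y$. For every $y$, take $P_y$ to be the product over the true components, and $Q_y$ the product over the fitted ones. Put $\delta(y)=D(P_y,Q_y)$.

Given $y$, draw $(U,V)$ and $(U',V')$ independently from $Q_y$, and define

$$
\square g=g(U,V)-g(U',V)-g(U,V')+g(U',V').
$$

Each of these four points has law $Q_y$.

Let $z$ be the $j$-th true component of $y$. Let $y'$ be obtained from $y$ by changing this component to $z'$ and keeping the others. Then

$$
r=\frac{dP_{y'}}{dP_y}=c(z,z')\,e^{\theta(s,z')-\theta(s,z)}\in[1/K,K].
$$

Let $L$ be the density of the absolutely continuous part of $Q_{y'}$ with respect to $Q_y$. Both laws are products, so we may take $L=L_1(U)L_2(V)$. Writing $p_y,q_y,p_{y'},q_{y'}$ for densities with respect to a common dominating measure, we have, almost everywhere on $\{q_y>0\}$,

$$
\sqrt{q_y}\,(\sqrt r-\sqrt L)=\sqrt r\,(\sqrt{q_y}-\sqrt{p_y})+(\sqrt{p_{y'}}-\sqrt{q_{y'}}).
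$$

Thus $E_{Q_y}(\sqrt r-\sqrt L)^2\le2K\delta(y)+2\delta(y')$.

Set $\ell=\min(1,|\log r-\log L|)$, with $\log0=-\infty$. Since $r\ge1/K$, we have $\ell\le C|\sqrt r-\sqrt L|$. If $\ell<1$ at all four points, then $\square\log L=0$, so $|\square\log r|$ is at most the sum of the four values of $\ell$. Otherwise that sum is at least one, while $|\square\log r|\le8B$. Combining the two cases,

$$
E\big[(\square\theta(s,z')-\square\theta(s,z))^2\mid y\big]\le C\big(\delta(y)+\delta(y')\big).
$$

Average over $z'$ drawn independently from the $P$-law of $s_{bj}$. A second moment about any constant is at least the variance. By Assumption 4, the left side is then at least $B^{-1}E[(\square t)^2+(\square(t^2))^2\mid y]$.

Next average over $y$ under $P$. The point $y'$ has the same law as $y$, because the true components are independent. By Lemma 1(ii), the right side averages to at most $C\varepsilon$. Finally, Lemma 1(i) changes the law of $y$ to its law under $Q$:

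$$
E_Q\big[(\square t)^2+(\square(t^2))^2\big]\le C\varepsilon. \tag{7}
$$

**Step 3: removing the conditioning.** Expectations and $L^2$ norms in this step are under $Q$. The pairs $(U,U')$ and $(V,V')$ are independent, since they are built from disjoint sets of fitted components. Let $U'',V''$ be unconditionally independent copies of $U,V$. For $|g|\le1$, inequality (6) reads

$$
E(g(U)-g(U''))^2\le4K\,E(g(U)-g(U'))^2+C\varepsilon,
$$

and likewise for $V$.

Let $\xi$ be $t$ or $t^2$. Apply this inequality to $g=\xi(\cdot,V)-\xi(\cdot,V')$ with $(V,V')$ fixed. Then apply its counterpart to $g=\xi(U,\cdot)-\xi(U'',\cdot)$ with $(U,U'')$ fixed. By (7),

$$
E\big(\xi(U,V)-\xi(U'',V)-\xi(U,V'')+\xi(U'',V'')\big)^2\le C\varepsilon .
$$

The left side equals $4\|\Pi\xi\|^2$, where $\Pi\xi=\xi-E[\xi|U]-E[\xi|V]+E\xi$. The map $\Pi$ is an orthogonal projection.

Write $t=Et+\alpha(U)+\beta(V)+\Pi t$ with $\alpha,\beta$ centered. Then

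$$
t^2=(Et+\alpha+\beta)^2+(2t-\Pi t)\,\Pi t .
$$

The projection $\Pi$ sends the first term to $2\alpha\beta$, and $|2t-\Pi t|\le4$. Hence $2\|\alpha\|\|\beta\|\le\|\Pi(t^2)\|+4\|\Pi t\|$. For every $A$ we have now shown

$$
\|\Pi t\|^2\le C\varepsilon,\qquad\|\alpha\|^2\|\beta\|^2\le C\varepsilon. \tag{8}
$$

**Step 4: one feature holds the component.** Under $Q$, the variables $h_k(\mathbf x_a)$ are independent. Their orthogonal decomposition (O'Donnell, 2014, Section 8.3) writes $t=\sum_St_S$ with orthogonal terms, such that conditioning on the features in $A$ gives $\sum_{S\subset A}t_S$. Put $w_S=\|t_S\|^2$ and $w_k=w_{\{k\}}$.

The quantity $\|\Pi t\|^2$ is the sum of $w_S$ over sets meeting both $A$ and its complement. Also $\|\alpha\|^2\ge\sum_{k\in A}w_k$ and $\|\beta\|^2\ge\sum_{k\notin A}w_k$. Averaging (8) over a uniformly random $A$ gives

$$
\sum_{|S|\ge2}w_S\le C\varepsilon,\qquad\sum_{k\ne l}w_kw_l\le C\varepsilon .
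$$

Assumption 3 and Lemma 1(i) give $\operatorname{Var}_Qt\ge1/(2B)-\varepsilon$. For small $\varepsilon_0$, the sum $W=\sum_kw_k$ is therefore at least $1/(4B)$. Since

$$
W\big(W-\max_kw_k\big)\le\sum_{k\ne l}w_kw_l,
$$

we obtain $\operatorname{Var}_Qt-\max_kw_k\le C\varepsilon$.

Let $k(a,j)$ attain the maximum. Let $\hat t_{aj}$ be a $[0,1]$-valued version of $E_Q[t_{aj}\mid h_{k(a,j)}(\mathbf x_a)]$. Every node lies on an edge of $F_j$, so Lemma 1(i) gives, for all $a,j$,

$$
E_Q(t_{aj}-\hat t_{aj})^2+E_P(t_{aj}-\hat t_{aj})^2\le C\varepsilon. \tag{9}
$$

**Step 5: the feature inherits every edge.** Let $\{a,b\}\in F_j$. We claim that $k(a,j)=k(b,j)$ and that $\{a,b\}\in\hat F_{k(a,j)}$.

Suppose not. Then $\hat t_{aj}$ and $\hat t_{bj}$ are conditionally independent under $Q$ given a suitable $Z$. If the features differ, or the nodes are disconnected in the fitted forest, take $Z$ constant. Otherwise take $Z=\mathbf x_c$ for an interior node $c$ of the fitted path from $a$ to $b$.

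Under each of $P$ and $Q$, draw $Z$ and then two conditionally independent copies of $(\mathbf x_a,\mathbf x_b)$. Call the resulting laws $P^*,Q^*$. By Lemma 1(ii), $\mathrm{TV}(P^*,Q^*)\le5\sqrt\varepsilon$. Write $(s,z)$ and $(s',z')$ for the two copies of $(s_{aj},s_{bj})$, and put

$$
\Theta=\theta(s,z)+\theta(s',z')-\theta(s,z')-\theta(s',z),\qquad|\Theta|\le4B.
$$

By Assumption 2, $\theta$ is a Lipschitz function of $(t_{aj},t_{bj})$, and this function extends to $[0,1]^2$. Replacing each $t$ by its $\hat t$ turns $\Theta$ into a variable with mean zero under $Q^*$, by conditional independence. So (9) gives $|E_{Q^*}\Theta|\le C\sqrt\varepsilon$, and therefore

$$
E_{P^*}\Theta\le C\sqrt\varepsilon. \tag{10}
$$

We now bound this mean from below. Consider the density of $(s,z)$ given $Z$ under $P$, relative to the product of the unconditional marginals. For constant $Z$ it is $\kappa^j_{ab}(s,z)$. Otherwise it is $\kappa^j_{ab}(s,z)$ times $\kappa^j_{ac}(s,s_{cj})$ or $\kappa^j_{bc}(z,s_{cj})$, according to which endpoint is nearer to $c$ in $F_j$. In every case it is at least $K^{-2}$, and it equals $e^{\theta(s,z)}$ times a function of $s$ times a function of $z$.

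Exchanging $z$ and $z'$ thus negates $\Theta$ and multiplies the joint density by $e^{-\Theta}$. Consequently,

$$
2E_{P^*}\Theta=E_{P^*}\big[\Theta(1-e^{-\Theta})\big]\ge K^{-1}E_{P^*}\Theta^2\ge K^{-5}E_0\Theta^2,
$$

where under $E_0$ the variables $s,s',z,z'$ are independent with their $P$-marginals. Assumption 4 with $u_3=u_4$, followed by Assumption 3, gives

$$
E_0\Theta^2=2E_0\operatorname{Var}_z[\theta(s,z)-\theta(s',z)]\ge\frac2B\,E_0(\Phi(s)-\Phi(s'))^2\ge\frac4{B^2}.
$$

This contradicts (10) when $\varepsilon_0$ is small, and proves the claim.

**Step 6: conclusion.** Since $F_j$ is connected, $k(a,j)=\sigma(j)$ does not depend on $a$, and $F_j\subset\hat F_{\sigma(j)}$. A spanning tree is a maximal forest, so $F_j=\hat F_{\sigma(j)}$. The trees are distinct, so $\sigma$ is injective and hence a permutation.

Inequality (9) and Assumption 3 give $R^2_{aj}(\sigma(j))\ge1-C\varepsilon$. For $k\ne\sigma(j)$, the variables $\hat t_{aj}$ and $h_k(\mathbf x_a)$ are independent under $Q$. Lemma 1(iii) then gives $R^2_{aj}(k)\le C\varepsilon$. ∎

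## C PROOF OF THEOREM 3

For $d\le p^{p-2}$, take the illustrative example with distinct trees. We check that it satisfies the assumptions of Theorem 2 with an absolute constant.

We have $0\le\phi\le1$, and $\phi$ is $2$-Lipschitz in each of $\Phi(u)$ and $\Phi(v)$. Every transition density, and hence every marginal density, is at least $e^{-1}\Phi'$. Thus $\operatorname{Var}_Pg(s_{aj})\ge e^{-1}\operatorname{Var}g(Z)$ for bounded $g$ and standard normal $Z$. In particular, $\operatorname{Var}_Pt_{aj}\ge1/(12e)$.

For Assumption 4, write

$$
\phi(u,v)=\mathbf e(u)^{\top}M\mathbf e(v),\qquad\mathbf e=(\Phi,\Phi^2)^{\top},\qquad M=\tfrac13\begin{pmatrix}1&1\\0&1\end{pmatrix}.
$$

The covariance $\Sigma$ of $\mathbf e(Z)$ is positive definite. Hence

$$
\operatorname{Var}_P[\Delta\phi(\cdot,s_{bj})]\ge e^{-1}\lambda_{\min}(\Sigma)\,\sigma_{\min}(M)^2\,\|\Delta\mathbf e\|^2 .
$$

The opposite order replaces $M$ by $M^\top$ and gives the same bound.

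By Theorem 2, this $1$-tied model is $(\varepsilon_1,3)$-robust against all fits, for an absolute $\varepsilon_1\le1$. This proves both existence claims.

The converse in (a) is Theorem 1(a) with $\eta=\varepsilon/4$. The upper bound in (b) is Theorem 1(b) with the same $\eta$ and $N=\lceil16Be^{2B}m/\varepsilon\rceil$.

For fixed $m$, the logarithm of the largest $d$ is therefore $p\log p+O(p)$. For $m=p$, it lies between $(p-2)\log p$ and $2p\log p+O(p)$. Inverting these bounds gives the stated numbers of nodes. ∎

## D PROOF OF THEOREM 4

Apply Lemma 2 to the observation space, with $q=d$. Each $\mathbf x_a$ has a density, so $\gamma(\tau(\mathbf x_a))\to\mathbf x_a$ in probability along a suitable sequence of $(R,n)$.

For $\kappa>0$, the map

$$
\tilde{\mathbf h}=(\tau,\ \tau+\kappa r_1,\dots,\tau+\kappa r_{d-1})
$$

is a $C^\infty$ diffeomorphism. Let $\kappa$ decrease quickly enough along the sequence that $\gamma(\tilde h_k(\mathbf x_a))\to\mathbf x_a$ in probability for all $a,k$. Since $t_{aj}$ is a bounded continuous function of $\mathbf x_a$, every $R^2_{aj}(k)$ tends to one.

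Keep the biases, replace $\bar\psi^j_{ab}$ by $\bar\psi^j_{ab}\circ h_j\circ\gamma$, and set

$$
\tilde\psi_j(u,v)=\sum_k(M^{-1})_{kj}\,\psi_k\big(h_k(\gamma(u)),h_k(\gamma(v))\big).
$$

Because $\sum_j(M^{-1})_{kj}\tilde w^j=w^k$, the new logits converge in probability to the old ones. They are uniformly bounded, so the population losses converge. ∎

## E RELATED WORKS

**Exact Identifiability** The model and the pair-label method are due to Morioka and Hyvärinen (2023). Their single-pair theory builds on Hyvärinen and Morioka (2017) and Hälvä et al. (2021). The closest later result is Morioka and Hyvärinen (2024), which allows node-specific mixing and dependence between components, and assumes exact equality of laws and $C^2$ diffeomorphisms. Our Assumption 4 plays the role of their non-factorizability condition. Using two statistics per source to eliminate cross terms goes back to Hyvärinen et al. (2019) and Khemakhem et al. (2020). Steps 2 and 3 replace the derivatives in those arguments by resampling.

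**Approximate Identifiability** Lyu and Fu (2022) give finite-sample bounds involving the dimension and bounds on fourth derivatives. Buchholz and Schölkopf (2024) treat nearly isometric mixing and point out that exact identifiability can be brittle. Nelson et al. (2026) use local bi-Lipschitz conditions, and Wu (2026) proves stability within a class of bounded complexity. Theorem 2 restricts the latent distribution and needs none of these conditions on the maps. Nielsen et al. (2025) show that softmax models close in KL divergence can have representations far from linearly equivalent. Theorem 4 is in the same spirit, with a different construction.

**Proof Ideas** Lemma 2 adapts the classical space-filling curve and the rearrangement of cubes by volume-preserving diffeomorphisms (Anosov and Katok, 1970). Its two shears are additive coupling layers (Dinh et al., 2014). Squaring a nearly additive function to show that one variable dominates is an idea of Friedgut et al. (2002).
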